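# The Price of Intractable Inference in Network Response Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The network response problem of Su, Gionis and Rousu asks for the subnetwork that an action will activate. In their max-margin model, finding the best-scoring subnetwork is NP-hard. We determine what this hardness costs a learner whose running time must be polynomial in the size of the network. Our lower bounds assume that NP ⊄ P/poly and that the bound $B$ on the root-mean-square norm of the edge scores exceeds an absolute constant.

Fix any list of actions and any normed space of bounded edge scores that contains the constants. We show that a rule which ignores the network and *copies one training response* is optimal among all efficient predictors, up to an absolute factor. The criterion is leave-one-out regret against the max-margin slack, in the worst case over networks and responses.

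For kernel scores and $m$ separable examples on bounded-degree networks, the best efficient worst-case error is $\Theta(\min\{1,B^2/\log m\})$, whereas exact inference achieves $O(B^2/m)$. For sparse scores, the gap in sample size is doubly exponential.

## 1. Introduction

Classical models of influence attach one parameter to each edge of a network (Kempe et al., 2003). Su et al. (2014) argued that influence should also depend on the content being spread. Their method, SPIN, gives each edge scores that are functions of the action, and predicts the rooted acyclic subgraph of highest total score. They showed that this inference problem is NP-hard, and replaced it by a semidefinite relaxation or a greedy search. Neither replacement comes with a guarantee on prediction error.

The same difficulty runs through max-margin structured prediction. Its statistical theory bounds the error by the slack plus a term that decays polynomially in the sample size (Collins, 2002; Taskar et al., 2003; Cortes et al., 2016). These bounds describe a predictor that performs exact inference, and approximate inference can make learning fail (Kulesza & Pereira, 2007). Positive results rely on the tightness of a relaxation on the data (Meshi et al., 2016), or on a generative model (Globerson et al., 2015). Other methods remove exact inference from training, but still have to decode at test time (Sontag et al., 2010; Honorio & Jaakkola, 2016; Mohri & Zhong, 2026). Honorio and Jaakkola explicitly leave approximate inference on test data to future work.

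We therefore ask: *if some max-margin model fits the responses, how well can they be predicted in polynomial time, by any method?* The feature of SPIN that allows a complete answer is that all actions share one network. The response to one action is thus a legal prediction for any other.

Theorem 1 gives the answer for each list of actions, up to an absolute factor, in the worst case over networks and responses. The optimum is attained by copying a training response, chosen with probabilities that depend only on the actions. Table 1 lists the resulting rates.

| Scores | Quantity | Exact inference | Best efficient method |
|---|---|---|---|
| Euclidean, separable data, bounded degree | error | $O(B^2/m)$ | $\Theta(B^2/\log m)$ |
| Euclidean | regret | $O(B/\sqrt m)$ | $\Theta(B/\sqrt{\log m})$ |
| Euclidean, dimension $d\ge3$, $m\ge4^d$ | regret | $O(B/\sqrt m)$ | $\Theta(Bd^{-1/2}m^{-2/d})$ |
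| Sparse, $d$ features, separable data, constant $B$ | examples for a small constant error | $O(\log d)$ | $\exp(\Theta(d))$ |

*Table 1.* Worst-case rates, with errors and regrets capped at 1. The upper bounds are unconditional. The lower bounds need NP ⊄ P/poly and $B\ge B_0$, an absolute constant.

Tradeoffs between time and sample size are known under cryptographic and average-case assumptions (Decatur et al., 2000; Daniely et al., 2013). Blanc et al. (2025) obtain them from NP-hardness for specially constructed classes. Our hardness is closer in spirit to that of Schapire (1990), who showed that classes without small circuits cannot be learned in polynomial time. We obtain matching upper and lower bounds for an existing model, on every list of inputs.

Searching among training outputs is an old decoding heuristic (Weston et al., 2002). Our analysis of copying is related to the formula of Nowak-Vila et al. (2022), which expresses the Bayes risk of the max-margin loss through couplings of two outputs. Other borrowed ideas are credited where they are used.

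## 2. Preliminaries

A *network* is a directed graph $G=(V,E)$ with a root $r$. The root has an edge to every other node and no incoming edge. The *size* of the network is $n=|V|+|E|$. It has *degree* $\Delta$ if every node other than $r$ meets at most $\Delta$ edges.

A *response* is an acyclic subgraph $H=(V^H,E^H)$ that contains $r$ and in which every node is reachable from $r$. Its nodes are called *active*. An edge $e=(u,v)$ has three output features,
$$\psi_{e,\mathtt{pp}}(H)=[e\in E^H],\quad \psi_{e,\mathtt{pn}}(H)=[u\in V^H,\ v\notin V^H],\quad \psi_{e,\mathtt{nn}}(H)=[u,v\notin V^H].$$
At most one of them equals 1. The loss is the normalized symmetric difference
$$\ell(H,H')=\big(|V^H\triangle V^{H'}|+|E^H\triangle E^{H'}|\big)/n\in[0,1].$$
An edge changes its label only if it, or one of its ends, is in the symmetric difference. Hence
$$\|\psi(H)-\psi(H')\|^2/n\le\min\{2,\ 2\Delta\,\ell(H,H')\}.\tag{1}$$

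A *score space* is a normed space of real functions on the actions, with $\|1\|\le1$ and $|f(a)|\le2\|f\|$ for all $f$ and $a$. We use two examples, both with $f(a)=w_0+\langle w,a\rangle$.

**Euclidean scores.** Actions lie in the unit ball of a Hilbert space, and $\|f\|^2=w_0^2+\|w\|^2$. The dimension is unrestricted unless stated. This is SPIN with a constant feature, and it covers all kernels bounded by 1.

**Sparse scores.** Actions lie in $[-1,1]^d$, and $\|f\|=|w_0|+\|w\|_1$.

## 3. Efficient prediction of network responses

### 3.1. Scores and regret

A model $F$ assigns a function $s_{e,y}$ from the score space to each edge $e$ and label $y$. Put
$$F(a,H)=\frac1n\sum_{e,y}s_{e,y}(a)\,\psi_{e,y}(H),\qquad \|F\|^2=\frac1n\sum_{e,y}\|s_{e,y}\|^2 .$$
For SPIN with weight vector $\mathbf w$, this is $\|F\|^2=\|\mathbf w\|^2/n$. The *slack* of an example is
$$\xi_F(a,H)=\max_{H'}\{\ell(H',H)+F(a,H')-F(a,H)\}\ \ge 0.$$
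Data with zero slack are called *separable*.

Fix actions $A=(a_1,\dots,a_m)$ with $m\ge2$, and a bound $B>0$. A *dataset* consists of a network and responses $H_1,\dots,H_m$. A *predictor* receives $G$, an index $i$, and the responses $H_j$ for $j\ne i$. It returns a set $\hat H_i$ of nodes and edges, which need not be a response. Its leave-one-out error and its regret are
$$\mathrm{err}=\frac1m\sum_i\mathbb E\,\ell(\hat H_i,H_i),\qquad \mathrm{reg}=\mathrm{err}-\inf_{\|F\|\le B}\bar\xi_F,$$
where $\bar\xi_F=\frac1m\sum_i\xi_F(a_i,H_i)$.

A predictor is *efficient* if, for each $n$, it is a distribution over Boolean circuits of size polynomial in $n$. The circuits and the polynomial may depend arbitrarily on $A$ and $B$. This includes every method built on polynomial-time approximate inference. Let $\mathrm{Reg}_B(A)$ be the infimum, over efficient predictors, of the supremum of the regret over datasets.

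### 3.2. The optimal predictor

Let $P$ be a row-stochastic $m\times m$ matrix. The *copy rule* for $P$ predicts example $i$ by drawing $j$ with probability $P_{ij}$. It returns $H_j$ if $j\neq i$, and the bare root if $j=i$. Define
$$\nu(P)=\sup_{\|f\|\le1}\sum_j\Big|f(a_j)-\sum_iP_{ij}f(a_i)\Big|,\qquad \sigma_B(A)=\min_P\frac{\operatorname{tr}P+B\,\nu(P)}m .$$
Neither quantity involves the network or the responses.

**Theorem 1** *There are absolute constants $\gamma>0$, $B_0$ and $\Delta_0$ such that the following holds for every score space and every list $A$.*

*(a) For every $B$, the copy rule for $P$ has regret at most $(\operatorname{tr}P+B\nu(P))/m$ on every dataset. Hence $\mathrm{Reg}_B(A)\le\sigma_B(A)$.*

*(b) If NP ⊄ P/poly and $B\ge B_0$, then $\mathrm{Reg}_B(A)\ge\gamma\,\sigma_B(A)$, even on networks of degree $\Delta_0$.*

*Proof of (a).* For every function $f$ and every $u\in\mathbb R^m$,
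$$\sum_{i,j}P_{ij}f(a_i)(u_i-u_j)=\sum_ju_j\Big(f(a_j)-\sum_iP_{ij}f(a_i)\Big).\tag{2}$$
The definition of slack gives
$$\ell(H_j,H_i)\le\xi_F(a_i,H_i)+\frac1n\sum_{e,y}s_{e,y}(a_i)\big(\psi_{e,y}(H_i)-\psi_{e,y}(H_j)\big).\tag{3}$$
Average (3) with weights $P_{ij}/m$, and apply (2) with $u_j=\psi_{e,y}(H_j)-\frac12$. A draw $j=i$ costs at most 1, so
$$\mathrm{err}\le\frac{\operatorname{tr}P}m+\bar\xi_F+\frac{\nu(P)}m\cdot\frac1{2n}\sum_{e,y}\|s_{e,y}\|.$$
There are at most $3n$ pairs $(e,y)$. By Cauchy–Schwarz, the last factor is at most $\frac{\sqrt3}2\|F\|\le B$. ∎

This proof works for any loss with values in $[0,1]$. In particular, it covers the exponentially scaled and diffusion-scaled losses of Su et al. once they are normalized.

### 3.3. The hardness of prediction

For the lower bound we need the dual form of $\sigma_B$. A *code of norm $B$* is a list $(f_t,u_t)_{t\le T}$ with $\|f_t\|\le B$ and $u_t\in\{\pm1\}^m$. Its *matrix* and its *margins* are
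$$S_{ij}=\frac1T\sum_tf_t(a_i)\,u_{tj},\qquad \delta_i=\min_{j\ne i}\,(S_{ii}-S_{ij}).$$
Thus $\delta_i$ measures how well the scores tell action $i$ from all the others.

**Lemma 1** *The number $\sigma_B(A)$ is the supremum of $\frac1m\sum_i\min\{1,\delta_i\}$ over codes of norm $B$. Allowing $u_t\in[-1,1]^m$ does not change the supremum.*

*Proof.* The closure of the set of code matrices is convex and compact, and it contains the matrices with fractional $u_t$. The function
$$\operatorname{tr}P+\sum_{i,j}P_{ij}(S_{ii}-S_{ij})$$
is affine in each of $P$ and $S$. By (2), its maximum over $S$ is $\operatorname{tr}P+B\nu(P)$. Its minimum over $P$, taken row by row, is $\sum_i\min\{1,\delta_i\}$. Apply the minimax theorem. ∎

The next lemma is the core of the paper. It turns any code into a network on which the margins reduce the slack, while efficient predictors can do no better than guess. The proof is in the supplementary material.

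**Lemma 2** *Assume NP ⊄ P/poly. There are absolute constants $C\ge1$, $\Delta_0$ and $\theta_0>0$ with the following property. Fix a code of norm $B'$, a number $p\in\{1,\frac13,\frac15,\dots\}$, a number $\eta\in(0,\frac12]$, and an efficient predictor. Then there are arbitrarily large datasets of degree $\Delta_0$, each with a model $F$ and a number $\theta\in[\theta_0,\frac12]$, such that*
$$\|F\|^2\le C^2(1+pB'^2),\qquad \mathrm{err}\ge p(\theta-\eta),$$
$$\xi_F(a_i,H_i)\le p\max\{0,\ \theta+\eta-\delta_i\}\quad\text{for all } i .$$

From now on, $B_0=3C$ and $\gamma=\min\{\theta_0,1/(2C)\}$.

*Proof of Theorem 1(b).* Choose a code of norm $B$ that comes within $\eta$ of the supremum in Lemma 1, and let $\delta_i$ be its margins. Multiply its functions by $\gamma$, and apply Lemma 2 with $p=1$. Then $\|F\|^2\le C^2+B^2/4\le B^2$, and
$$\mathrm{reg}\ge\frac1m\sum_i\min\{\theta+\eta,\ \gamma\delta_i\}-2\eta\ \ge\ \gamma\,\sigma_B(A)-3\eta .$$
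Let $\eta\to0$. ∎

### 3.4. Choosing what to copy

For sparse scores, the supremum in $\nu(P)$ is attained at the constant function or at a coordinate. The optimal $P$ therefore solves a linear program. For Euclidean scores we give two rules, both of which need only the Gram matrix of the actions.

**The SDP rule.** Put $\phi_i=(1,a_i)$, and let $R$ have rows $\phi_j-\sum_iP_{ij}\phi_i$. Then $\nu(P)^2=\max_{u\in\{\pm1\}^m}u^\top RR^\top u$. By duality, the semidefinite relaxation of this maximum has value
$$\tilde\nu(P)^2=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq RR^\top\}.$$
Nesterov (1998) showed that, for positive semidefinite forms, the relaxation exceeds the maximum by a factor of at most $\pi/2$. Taking Schur complements, $\operatorname{tr}P+B\tilde\nu(P)$ is minimized by the semidefinite program
$$\min_{P,D,\zeta}\ \operatorname{tr}P+\tfrac12\big(\operatorname{tr}D+B^2\zeta\big)\quad\text{s.t.}\quad\begin{pmatrix}D&R\\R^\top&\zeta I\end{pmatrix}\succeq0,$$
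with $P$ row-stochastic and $D$ diagonal. Its solution has regret at most $\sqrt{\pi/2}\,\sigma_B(A)$. Su et al. apply a MAX-CUT relaxation to the nodes of the network, whereas this rule applies one to the training actions.

**The GAUSSIAN rule.** Put $\tau=\frac12\ln m$. To predict example $i$, draw $Z=\sqrt\tau\,a_i+g$, where $g$ is a standard Gaussian vector in the span of the actions. Then choose $j$ with probability proportional to $\exp(-\frac12\|Z-\sqrt\tau\,a_j\|^2)$. This rule does not need to know $B$.

Below, $(I,J)$ is a random pair with law $P_{ij}/m$. If $P$ is symmetric, exchanging $I$ and $J$ in (2) gives
$$\nu(P)/m\le\sup_{\|f\|\le1}\mathbb E\,|f(a_I)-f(a_J)|.\tag{4}$$

**Lemma 3** *The matrix $P$ of the GAUSSIAN rule is symmetric, and*
$$\frac{\operatorname{tr}P}m\le m^{-1/4},\qquad \mathbb E\big(f(a_I)-f(a_J)\big)^2\le\frac{4\|f\|^2}{\ln m}.$$

*Proof.* The rule draws $J$ from the posterior of the uniform index $I$ given $Z$. So $I$ and $J$ are independent and identically distributed given $Z$, and $P$ is symmetric.

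The variance bound is the Gaussian-channel argument of stochastic localization (El Alaoui & Montanari, 2022). The estimator $w_0+\langle w,Z\rangle/\sqrt\tau$ of $f(a_I)$ has mean squared error at most $\|w\|^2/\tau$. Hence
$$\mathbb E(f(a_I)-f(a_J))^2=2\,\mathbb E\operatorname{Var}(f(a_I)\mid Z)\le2\|f\|^2/\tau .$$

Finally, let $\Lambda_j$ be the density of $\sqrt\tau a_j+g$ with respect to the law of $g$. Then $\mathbb E\Lambda_j(g)^2=\exp(\tau\|a_j\|^2)\le\sqrt m$. Therefore
$$\Pr[I=J]\le\mathbb E\max_j\Pr[I=j\mid Z]=\frac1m\mathbb E\max_j\Lambda_j(g)\le\frac1m\Big(\sum_j\mathbb E\Lambda_j(g)^2\Big)^{1/2}\le m^{-1/4}.\quad∎$$

## 4. Evaluation of the rates

### 4.1. Setup and baseline

We now also consider $m$ independent examples from a distribution of pairs $(a,H)$. The *risk* of a learner is its expected loss on a fresh example, and $L_F$ denotes the expected slack of $F$. A learner is efficient if, for each $m$ and each finite set of rational actions, it is a distribution over circuits of size polynomial in $n$.

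If a predictor treats the indices symmetrically, its risk with $m$ examples equals its expected leave-one-out error on $m+1$ examples.

Conversely, a learner defines a predictor for a list of $M$ actions: train it on $m$ uniform draws from the other $M-1$ examples. Under the uniform distribution on all $M$ examples, the test index is absent from the training sample with probability at least $1-m/M$. Hence
$$\text{risk}\ge(1-m/M)\,\mathrm{err}.\tag{5}$$

Our baseline is the structured perceptron (Collins, 2002), in the $q$-norm form of Grove et al. (2001). Its analysis is standard, and we include it to fix the normalization. Put $q=2$ for Euclidean scores and $q=\max\{2,\ln(d+1)\}$ for sparse scores.

**Lemma 4** *With exact inference, there is a symmetric predictor such that, for all $\|F\|\le B$,*
$$\mathrm{err}\le\bar\xi_F+3B\sqrt{2q\min\{1,\Delta\cdot\mathrm{err}\}/m}.$$

*Proof.* Let $\phi(a)=(1,a)$, so that $\|\phi(a)\|_q\le3$. The potential $\Psi(\Theta)=\frac12\sum_{e,y}\|\Theta_{e,y}\|_q^2$ satisfies
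$$\Psi(\Theta+U)\le\Psi(\Theta)+\langle\nabla\Psi(\Theta),U\rangle+(q-1)\Psi(U).$$
Start from $\Theta=0$ and process the examples in random order. On $(a,H)$, predict the response $\hat H$ that maximizes $\langle\nabla\Psi(\Theta),\psi(\hat H)\otimes\phi(a)\rangle$. Then add $U=(\psi(H)-\psi(\hat H))\otimes\phi(a)/\sqrt n$ to $\Theta$.

The linear term is never positive. By (1), the final $\Theta$ satisfies $2\Psi(\Theta)\le18q\sum_i\min\{1,\Delta\ell_i\}$, where $\ell_i$ is the loss on example $i$. By the definition of slack and Hölder's inequality, $\sum_i\ell_i\le m\bar\xi_F+B\sqrt{2\Psi(\Theta)}$. Each prediction uses only other examples, so Jensen's inequality finishes the proof. ∎

### 4.2. Results

**The learning curve.** Requiring efficiency replaces the sample size in the perceptron bound by its logarithm, at every level of slack.

**Theorem 2** *Consider Euclidean scores. Let $m\ge2$, $B\ge B_0$ and $L\in[0,1]$, and put $\omega=\min\{1,B/\sqrt{\ln m}\}$. Call a distribution and a model $F$ admissible if $\|F\|\le B$ and $L_F\le L$.*

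*(a) On networks of degree $\Delta$, exact inference achieves risk at most $L_F+O_\Delta(B\sqrt{L/m}+B^2/m)$ for every admissible pair.*

*(b) On the same networks, the GAUSSIAN rule has risk at most $L_F+O_\Delta(\omega\sqrt L+\omega^2)$ for every admissible pair.*

*(c) If NP ⊄ P/poly, every efficient learner has risk at least $L_F+\Omega(\omega\sqrt L+\omega^2)$ for some admissible pair on a network of degree $\Delta_0$.*

Under these assumptions, a small error $\varepsilon$ on separable data takes $O(B^2/\varepsilon)$ examples with exact inference. Efficient learners need $\exp(\Theta(B^2/\varepsilon))$ examples, and that many suffice however large the network is.

*Proof.* We use the fact that $x\le\xi+b\sqrt x$ implies $x\le\xi+b\sqrt\xi+b^2$. With Lemma 4 and Jensen's inequality, it gives (a).

For (b), put $\bar\ell=\mathbb E\,\ell(H_J,H_I)$ on a dataset of $m+1$ examples. Average (3) and use the symmetry of $P$:
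$$\bar\ell\le\bar\xi_F+\frac1{2n}\,\mathbb E\sum_{e,y}\big(s_{e,y}(a_I)-s_{e,y}(a_J)\big)\big(\psi_{e,y}(H_I)-\psi_{e,y}(H_J)\big).$$
By Cauchy–Schwarz, Lemma 3 and (1), this gives $\bar\ell\le\bar\xi_F+B\sqrt{2\Delta\bar\ell/\ln m}$. Also $\mathrm{err}\le\min\{1,\bar\ell+m^{-1/4}\}$, and $m^{-1/4}=O(1/\ln m)$. Solve for $\bar\ell$ and take expectations.

For (c), we first build a code. Let $M\ge3$ and $d=\lceil4\sqrt{\ln M}\rceil^2$, so that $16\ln M\le d\le25\ln M$. By Hoeffding's inequality, two random points of $\{\pm d^{-1/2}\}^d$ have inner product above $\frac12$ with probability at most $\exp(-d/8)$. So there are $M$ such points with pairwise inner products at most $\frac12$.

For $t\le d$, let $f_t$ be $B'$ times the $t$-th coordinate, and let $u_{tj}=\sqrt d\,a_{jt}$. Then $S_{ij}=B'\langle a_i,a_j\rangle/\sqrt d$, so
$$\delta_i\ge B'/(10\sqrt{\ln M}).\tag{6}$$

Fix an absolute integer $\kappa\ge2$ such that $c=\gamma/(10\sqrt\kappa)$ satisfies $2^{2-\kappa}\le c/4$. Take $M=m^\kappa$. Let $p$ be the largest member of $\{1,\frac13,\frac15,\dots\}$ that does not exceed $\max\{L,c^2\omega^2\}$. It is at least a third of that maximum. Put $B'=\gamma B/\sqrt p$, so that (6) gives $\delta_i\ge c\omega/\sqrt p$.

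Let $\mu=\min\{\theta_0,c\omega/\sqrt p\}$. Then $\mu\ge c\omega\ge c/m$, and hence $m/M\le\mu/4$. Apply Lemma 2 with $\eta=\mu/8$ to the predictor defined by the learner, and take the uniform distribution on the resulting dataset.

This pair is admissible. Indeed, $\|F\|^2\le C^2(1+\gamma^2B^2)\le B^2$. If $p\le L$, every slack is at most $p\le L$. Otherwise $p\le c^2\omega^2$, so every $\delta_i\ge1$ and every slack is zero.

By (5) and Lemma 2,
$$\text{risk}-L_F\ge p\,(\mu-2\eta-m/M)\ge p\mu/2 .$$
Since $\sqrt{3p}\ge\max\{\sqrt L,c\omega\}$, we have $p\mu=\Omega(\omega\sqrt p)=\Omega(\omega\sqrt L+\omega^2)$. ∎

**Effect of dimension.** With exact inference, the regret is $O(B/\sqrt m)$ in every dimension. Combined with Theorem 1, the next result shows that efficient predictors suffer a curse of dimensionality.

**Theorem 3** *For Euclidean scores, $B\ge1$ and $m\ge3$,*
$$\sup_A\sigma_B(A)=\Theta\big(\min\{1,B/\sqrt{\log m}\}\big).$$
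*If the actions are restricted to dimension $d\ge3$, and $m\ge4^d$, then*
$$\sup_A\sigma_B(A)=\Theta\big(\min\{1,Bd^{-1/2}m^{-2/d}\}\big).$$

*Proof.* Taking $P=I$ shows that $\sigma_B\le1$. Lemma 3 and (4) give $\sigma_B\le m^{-1/4}+2B/\sqrt{\ln m}$. Lemma 1 and (6) give the matching lower bound.

Now fix $d$ and put $b=B/\sqrt d$. For the upper bound, take a code of norm $B$, and let $w_t$ be the linear part of $f_t$. The vectors $v_j=\frac1T\sum_tu_{tj}w_t$ lie in the image of the unit ball under the matrix with columns $w_t/\sqrt T$. This image is an ellipsoid whose semi-axes satisfy $\sum_k\alpha_k^2\le B^2$. Moreover, for $i\ne j$,
$$\delta_i+\delta_j\le\langle a_i-a_j,\ v_i-v_j\rangle .$$

As in Minty's parametrization of monotone maps, consider the points $ba_i+v_i$, for those $i$ with $\delta_i\ge\delta>0$. Their squared distances are at least $8b\delta$. So the open balls of radius $\rho=\sqrt{2b\delta}$ around them are disjoint. Comparing support functions, these balls lie in an ellipsoid with squared semi-axes $2\alpha_k^2+2(b+\rho)^2$. By volumes and the AM–GM inequality, their number is at most
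$$(4+3b/\delta)^{d/2}\le8^{d/2}+(6b/\delta)^{d/2}.$$
It is also at most $m$. Integrating over $\delta\in(0,1]$ gives
$$\frac1m\sum_i\min\{1,\delta_i\}\le\frac{8^{d/2}}m+18\,b\,m^{-2/d}\le34\,b\,m^{-2/d},$$
where the last step uses $m\ge4^d$ and $B\ge1$. Now apply Lemma 1.

For the lower bound, recall that the unit ball has volume at most $(2\pi e/d)^{d/2}$. A maximal packing of the cube $[-d^{-1/2},d^{-1/2}]^d$ therefore contains $m$ points at mutual distance at least $m^{-1/d}/3$. Take $d$ code entries in which $f_t$ is $B$ times the $t$-th coordinate and $u_{tj}=\sqrt d\,a_{jt}$. Take $d$ more with $f_t=b$ and $u_{tj}=-\|a_j\|^2/2$. Then, for $i\ne j$,
$$S_{ii}-S_{ij}=\frac b4\|a_i-a_j\|^2\ge \frac{b\,m^{-2/d}}{36}.\quad∎$$

**Sparse scores.** Here the gap in sample size is doubly exponential.

**Theorem 4** *Consider sparse scores, fixed $B\ge B_0$ and $\varepsilon\in(0,\theta_0/4)$, and distributions that are separable with norm $B$. As $d\to\infty$, risk $\varepsilon$ is achievable from $O(\log d)$ examples with exact inference, and efficiently from $\exp(O(d))$ examples. If NP ⊄ P/poly, efficient learners need $\exp(\Omega(d))$ examples.*

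*Proof.* The first claim follows from Lemma 4.

For the second, cut $[-1,1]^d$ into $\lceil4B/\varepsilon\rceil^d$ equal cubes, and let $P$ choose uniformly among the actions in the same cube. Then $\operatorname{tr}P$ is at most the number of cubes. By (4), the term involving $\nu(P)$ in Theorem 1(a) is at most $\varepsilon/2$.

For the third, take $M=\lfloor\exp(d/16)\rfloor$ points of $\{\pm1\}^d$ with pairwise inner products at most $d/2$. Let $f_t$ be twice the $t$-th coordinate, and let $u_{tj}=a_{jt}$. All margins are at least 1. Lemma 2 with $p=1$ and $\eta=\theta_0/2$ gives separable data with $\|F\|^2\le5C^2\le B^2$. By (5), the risk is at least $\theta_0/4$ whenever $m\le M/2$. ∎

**General scores.** Actions $a_1,\dots,a_m$ are *$\varepsilon$-shattered* if there are thresholds $h_i$ with the following property. For each $u\in\{\pm1\}^m$, some $f_u$ with $\|f_u\|\le1$ has $u_i(f_u(a_i)-h_i)\ge\varepsilon$ for all $i$. The supremum of such $m$ is the *fat-shattering dimension* at scale $\varepsilon$.

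Finiteness at all scales is the usual condition for learning a single real function (Alon et al., 1997). The same condition governs efficient learning of entire responses.

**Theorem 5** *For every score space and every $B>0$, we have $\sup_A\sigma_B(A)\to0$ as $m\to\infty$ if and only if the fat-shattering dimension is finite at every scale.*

*Proof.* If $A$ is $\varepsilon$-shattered, use the code consisting of all pairs $(Bf_u,u)$. For $i\neq j$,
$$S_{ii}-S_{ij}=B\,\mathbb E_u(f_u(a_i)-h_i)(u_i-u_j)\ge B\varepsilon .$$
So $\sigma_B(A)\ge\min\{1,B\varepsilon\}$.

Conversely, a uniformly bounded class with finite fat-shattering dimension at all scales has an $\varepsilon$-net in $L_2$ whose size $N_\varepsilon$ does not depend on the probability measure (Mendelson & Vershynin, 2003). Take such a net of the unit ball, for the uniform measure on $A$. Group the actions by the values of the net functions, rounded down to multiples of $\varepsilon$. Let $P$ choose uniformly within each group. By (4),
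$$\sigma_B(A)\le(4/\varepsilon+2)^{N_\varepsilon}/m+3B\varepsilon .$$
Let $m\to\infty$, and then $\varepsilon\to0$. ∎

## 5. Discussion

Intractable inference does not prevent learning network responses. If the edge scores have finite fat-shattering dimension, a copy rule competes with the slack of the best model of bounded norm. The number of examples it needs does not depend on the network. Under our hardness assumption, no relaxation, greedy search or learned decoder improves its worst-case regret by more than a constant factor.

The results have three limits. First, the benchmark is the slack of the best model, which may exceed that model's error unless the data are separable. Second, the loss is normalized by the size of the network, so the upper bounds say little about very small responses. Third, the lower bounds are worst-case over networks, and their constants come from probabilistically checkable proofs. They do not conflict with the good results of SPIN on real data. They show that a guarantee for it that is polynomial in the margin must use more than margin and bounded degree.

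## Supplementary material: proof of Lemma 2

The response to action $j$ will encode the solutions of hard formulas assigned to $j$. Three properties are needed.

- Leaving the intended responses must cost score in proportion to the distance. A strong proof of proximity provides this.
- Every varying node and edge must look unpredictable, since even a small bias could outweigh the margins. We mask the encoding with the hard bits themselves.
- The scores must still be able to read the code. They read it from pairs of nodes, where the masks cancel.

Steps 1–6 treat $p=1$. All constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Let $(f_t,u_t)_{t\le T}$ be the given code, and fix an integer $K$ with $m^2\sqrt{2/K}\le\eta$.

### Step 1. Hard bits

A *puzzle* of size $\lambda$ is a CNF formula $\Phi$ with a description of at most $\lambda$ bits and exactly one satisfying assignment. Let $\beta(\Phi)\in\{\pm1\}$ be the value of its first variable in that assignment.

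**Claim.** *For every polynomial $Q$, there are infinitely many $\lambda$ with a distribution $\mathcal D$ on puzzles of size $\lambda$ such that*
$$\mathbb E_{\Phi\sim\mathcal D}\,[\mathcal C(\Phi)\beta(\Phi)]\le1/K\tag{7}$$
*for all circuits $\mathcal C$ of size at most $Q(\lambda)$ with rational output in $[-1,1]$.*

We use the minimax argument familiar from Impagliazzo (1995). Suppose the claim fails. Then, for every large $\lambda$, some distribution over these circuits has correlation above $1/K$ with $\beta$ on every puzzle. By Hoeffding's inequality and a union bound, the sign of a sum of $O(K^2\lambda)$ such circuits computes $\beta$ on all puzzles of size $\lambda$.

Renaming variables recovers the whole solution. Valiant & Vazirani (1986) give a randomized polynomial-time reduction from SAT to solving puzzles. Hence NP ⊆ P/poly, a contradiction.

The polynomial $Q$ is specified in Step 6. Draw independent puzzles $\Phi_{jk}\sim\mathcal D$ for $j\le m$ and $k\le K$, and put $\beta_{jk}=\beta(\Phi_{jk})$.

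### Step 2. A stable system of constraints

Paradise (2020) constructs smooth, strong, canonical PCPs of proximity for NP, with logarithmic randomness and constantly many queries. For circuit satisfiability, the result reads as follows.

**Theorem (Paradise).** *There are absolute constants $q$ and $\alpha>0$, and two polynomial-time algorithms. The first maps a satisfiable circuit $\Gamma$ with $N_0$ inputs to a list of $N_2$ tests. Each test reads at most $q$ positions of a pair $(w,\pi)\in\{\pm1\}^{N_0}\times\{\pm1\}^{N_1}$. The second maps $\Gamma$ and an accepted input $w$ to a proof $\Pi(w)$. They have the following properties.*

1. *For each accepted $w$, the pair $(w,\Pi(w))$ passes every test.*
2. *If $(w,\pi)$ fails a fraction $\varepsilon$ of the tests, there is an accepted $w'$ such that $w$ and $\pi$ are within relative distance $\varepsilon/\alpha$ of $w'$ and $\Pi(w')$, respectively.*
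3. *All positions of $w$ are read equally often, and so are all positions of $\pi$.*

Build a circuit $\Gamma$ that accepts exactly $m$ strings $w_1,\dots,w_m$. The string $w_j$ has three parts of equal length, which is at least $\lambda$ and is a multiple of $KT$.

- The first part lists $j$ and the solutions of $\Phi_{j1},\dots,\Phi_{jK}$, with fixed padding.
- The second repeats each of $\beta_{j1},\dots,\beta_{jK}$ equally often.
- The third repeats each of $u_{1j},\dots,u_{Tj}$ equally often.

The layout is the same for all $j$. The circuit only verifies solutions, so it can be built without solving any puzzle.

Next we reduce the degree, following Papadimitriou & Yannakakis (1991). Replace each position of $w$ by a cloud of $KqN_1N_2$ variables, and each position of $\pi$ by a cloud of $KqN_0N_2$ variables. This gives $N=2KqN_0N_1N_2$ variables $z_v$, half of which belong to $w$.

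Take $KN_0N_1$ copies of each test. By property 3, every read can be sent to its own variable in the appropriate cloud. Within each cloud, impose equalities along an explicit expander of constant degree. Let $z^j$ be the assignment induced by $(w_j,\Pi(w_j))$.

The system is *stable*: an assignment that violates $b$ constraints is within Hamming distance $O(b)$ of some $z^j$. Indeed, by expansion, only $O(b)$ variables disagree with the majority of their cloud. So the majority values fail $O(b)$ of the $N/(2q)$ test copies. Property 2 now gives the claim, since the clouds on each side have equal size.

Split each cloud into *groups* of $K$ variables, and colour the variables of each group $1,\dots,K$. Write $k(v)$ for the colour of $v$. Every $z^j$ is constant on each group.

For each $k$, the second part supplies $N/(6K)$ variables that equal $\beta_{jk}$ in every $z^j$. We call them the *holders* of $k$. For each $t$, the third part supplies $N/(6T)$ variables that equal $u_{tj}$ in every $z^j$. We call these *code variables*, and write $t(v)$ for their index.

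### Step 3. Masking

Choose a map $h$ that sends the $N/K$ variables of colour $k$ six-to-one onto the holders of $k$. Replace each $z_v$ by a product $x_vx'_v$ of two new variables, and add the constraints
$$x_v=x_{h(v)}\,x'_{h(v)} .$$
The assignment $z^j$ lifts to the solution $X^j$ given by
$$x_v=\beta_{j,k(v)},\qquad x'_v=z^j_v\,\beta_{j,k(v)} .$$

The new system is again stable. Suppose that $b$ constraints fail. Then the products are within distance $O(b)$ of some $z^j$. A variable $x_v$ can differ from $\beta_{j,k(v)}$ only if its new constraint fails or the product at $h(v)$ is wrong, which happens for $O(b)$ indices. A variable $x'_v$ is wrong only if $x_v$ or the product at $v$ is wrong.

Each group gives two *blocks* of $K$ variables, one unprimed and one primed. The purpose of the mask is that
$$X^j\text{ equals }\pm(\beta_{j1},\dots,\beta_{jK})\text{ on every block.}\tag{8}$$

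Each constraint involves $O(1)$ variables, and each variable lies in $O(1)$ constraints. Write every constraint as $O(1)$ clauses on its own variables, and list each clause twice. Then add clauses $x\vee\neg x$ until each of the $2N$ variables has exactly $D$ occurrences, where $D$ is an absolute even constant.

### Step 4. The network

Besides the root, create two *literal nodes* $(x,+)$ and $(x,-)$ for each variable, and one node for each clause. The *regular* edges go from the root to each literal, and from each literal to the clauses that contain it. The *forbidden* edges are:

- the edges from the root to the clauses;
- both edges between $(x,+)$ and $(x,-)$, for each variable $x$;
- the four edges $(x_v,b)\to(x'_v,b')$ with $b,b'\in\{\pm1\}$, for each code variable $v$.

The degree is at most an absolute constant $\Delta_0$, and $n=\Theta(N)$.

Let $H_j$ consist of the root, the literals that are true under $X^j$, all clause nodes, and all regular edges among these nodes. It is a response, because $X^j$ satisfies every clause.

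Let $\operatorname{def}(H)$ count the following defects of a response $H$.

| | Defect | Indicator |
|---|---|---|
| (i) | a clause $c$ is inactive | $\psi_{(r,c),\mathtt{pn}}$ |
| (ii) | a forbidden edge $e$ is used | $\psi_{e,\mathtt{pp}}$ |
| (iii) | an edge from an active literal $l$ to a clause $c$ is unused | $1-\psi_{(r,l),\mathtt{pn}}-\psi_{(l,c),\mathtt{pp}}$ |
| (iv) | opposite literals $l,\bar l$ are both active or both inactive | $1-\psi_{(l,\bar l),\mathtt{pn}}-\psi_{(\bar l,l),\mathtt{pn}}$ |

Thus $\operatorname{def}$ is a constant plus a linear function of $\psi$ with coefficients $O(1)$. Also $\operatorname{def}(H_j)=0$. We claim that, for an absolute $C_1$, every response $H$ has an index $j$ with
$$n\,\ell(H,H_j)\le C_1\operatorname{def}(H).\tag{9}$$

To see this, set a variable $x$ to $+1$ exactly when $(x,+)$ is active. A clause violated by this assignment is inactive, or is entered from the root, or is entered from an active literal that is false. These cases are charged to defects (i), (ii) and (iv), respectively, and each defect is charged $O(1)$ times. By stability, the assignment is within distance $O(\operatorname{def}(H))$ of some $X^j$. Together with (i) and (iv), this shows that $H$ and $H_j$ differ in $O(\operatorname{def}(H))$ nodes.

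These nodes meet $O(\operatorname{def}(H))$ edges. Any other edge in the symmetric difference is either forbidden, and counted by (ii), or is a regular edge between active nodes that is missing from $H$. A missing edge from a literal to a clause is counted by (iii). If an edge from the root to an active literal is missing, that literal is entered by a forbidden edge, which is counted by (ii). This proves (9).

### Step 5. The model and its slack

For a code variable $v$, put
$$Z_v(H)=-\sum_{b,b'\in\{\pm1\}}bb'\,\psi_{((x_v,b),(x'_v,b')),\mathtt{pn}}(H).$$
In $H_j$, the only nonzero term has $b=x_v$ and $b'=-x'_v$. Hence $Z_v(H_j)=x_vx'_v=u_{t(v),j}$. Define
$$F_1(a,H)=\frac6N\sum_{\text{code variables }v}f_{t(v)}(a)\,Z_v(H).$$
Then $F_1(a_i,H_j)=S_{ij}$. Every edge score of $F_1$ has norm $O(B')$, and hence values $O(B')$. Since the degree is bounded, there is an absolute $C_2$ with
$$|F_1(a,H)-F_1(a,H')|\le C_2B'\,\ell(H,H').$$

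Now set
$$F(a,H)=F_1(a,H)-C_1(1+C_2B')\operatorname{def}(H)/n .$$
The constant term in $\operatorname{def}$ does not affect slacks. Apart from that term, $F$ is a model with $\|F\|=O(1+B')$.

Take any response $H$, and the index $j$ given by (9). The triangle inequality yields
$$\ell(H,H_i)+F(a_i,H)\le\ell(H_j,H_i)+S_{ij}.$$
Since $F(a_i,H_i)=S_{ii}$, it follows that
$$\xi_F(a_i,H_i)\le\max\Big\{0,\ \max_{j\ne i}\ell(H_j,H_i)-\delta_i\Big\}.\tag{10}$$

Each variable owns $D+4$ elements of the network: its two literal nodes, their two root edges, and their $D$ edges to clauses. Such an element belongs to $H_j$ exactly when its literal is true under $X^j$. All other elements are the same in every $H_j$.

Put $\theta=N(D+4)/n$. Since $2N(D+4)\le n=O(N)$, we have $\theta\in[\theta_0,\frac12]$ for an absolute $\theta_0>0$. By (8),
$$\ell(H_j,H_i)=\theta\Big(1-\frac{\langle X^i,X^j\rangle}{2N}\Big)\le\theta+|c_{ij}|,\qquad c_{ij}=\frac1K\sum_k\beta_{ik}\beta_{jk}.\tag{11}$$

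### Step 6. The error of the predictor

Consider the prediction $\hat H_i$. Each element owned by a variable casts a vote in $\{\pm1\}$ for that variable. It votes for the sign of its literal if it lies in $\hat H_i$, and for the opposite sign otherwise. Let $g\in[-1,1]^{2N}$ list the average votes. Write $g_{b,k}$ for the entry of colour $k$ in block $b$. By (8),
$$\ell(\hat H_i,H_i)\ge\theta\Big(1-\frac{\langle g,X^i\rangle}{2N}\Big)\ge\theta-\epsilon_i,\qquad \epsilon_i=\operatorname*{avg}_b\Big|\frac1K\sum_kg_{b,k}\beta_{ik}\Big|.\tag{12}$$

The signs in (8) may depend on all the hidden solutions, but they no longer appear in $\epsilon_i$. By Jensen's inequality and expansion of the square,
$$\mathbb E\,\epsilon_i^2\le\frac1K+\frac1{K^2}\sum_{k\ne k'}\mathbb E\Big[\beta_{ik}\cdot\Big(\beta_{ik'}\operatorname*{avg}_bg_{b,k}\,g_{b,k'}\Big)\Big].$$

Fix $k\ne k'$. Condition on all puzzles other than $\Phi_{ik}$, and hard-wire them together with their solutions. Also fix the predictor's random circuit for each of the polynomially many possible network sizes.

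The factor in parentheses lies in $[-1,1]$, and it can now be computed from $\Phi_{ik}$ by a circuit of size polynomial in $\lambda$. Building $G$ needs only the puzzles. Building $H_j$ for $j\neq i$ needs only $\Gamma$ and the solutions of $\Phi_{j1},\dots,\Phi_{jK}$. The circuit then runs the predictor and counts the votes.

Let $Q(\lambda)$ bound the size of this circuit. It depends on the predictor and on $m$, $K$ and $T$, but not on $\mathcal D$, so it may be used in Step 1. By (7), $\mathbb E\,\epsilon_i^2\le2/K$. The same expansion, with constant circuits, gives $\mathbb E\,c_{ij}^2\le2/K$ for $i\ne j$. Therefore
$$\mathbb E\Big[\frac1m\sum_i\epsilon_i+\sum_{i\ne j}|c_{ij}|\Big]\le m^2\sqrt{2/K}\le\eta .$$

Fix puzzles for which the expectation over the predictor's randomness alone is at most $\eta$. Then (12) gives $\mathrm{err}\ge\theta-\eta$. Also (10) and (11) give $\xi_F(a_i,H_i)\le\max\{0,\theta+\eta-\delta_i\}$. Since $n\ge\lambda$, these networks are arbitrarily large. This proves the lemma for $p=1$.

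### Step 7. Dilution

Let $p=1/(2\rho+1)$, with $\rho$ a positive integer. Add $\rho n$ new nodes, each incident only to its root edge and inactive in every $H_j$. The size of the network becomes $n/p$. Apply Steps 1–6 to the efficient predictor that adds these nodes, runs the given predictor, and discards the new elements from its output.

Keep the old edge scores, and give each new edge the constant $\mathtt{pp}$ score $-2$. Activating a new node raises the unnormalized loss by 2 and lowers the unnormalized score by 2. So every slack is multiplied by $p$, and the error is at least $p(\theta-\eta)$. The squared norm of the model is at most
$$p\cdot O(1+B'^2)+4\rho p\le C^2(1+pB'^2)$$
for an absolute $C$. ∎
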